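# Information-optimal habituation with a large birth–death storage is a staircase

Claude

*Autonomous unpublished manuscript*

**Abstract.** Habituation can increase the information that a readout carries about a stimulus, as Nicoletti et al. showed in a model where a slow storage inhibits a two-state receptor. Their parameters are optimized for a given stimulus strength. We ask how much storage is needed when the strength is unknown. We keep their exponential, temporally uncorrelated signal and their timescale separation, and assume a monotone receptor with bounded inhibition. We study how far the stationary information falls short of one bit, on average over a bounded range of strengths. For birth–death storage of capacity $N$ with readout-driven production, the least deficit over all rates and feedback laws is asymptotic to an explicit constant times $N^{-2/3}$. Every asymptotically optimal design in this class fills its storage in order $N^{1/3}$ abrupt steps, whose heights we determine. No Markov network with the same number of states has a better exponent. If the habituated response cannot decrease with stimulus strength, as the intensity-sensitivity hallmark requires, the best order is $N^{-1/2}$. With mass-action kinetics it is $N^{-2/5}$. The lower bounds hold at every temperature, and the matching constructions use a noiseless receptor and readout.

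## Introduction

A sensor with few output states is informative only if its operating range matches the signals it receives [1,2]. Living systems often maintain this match by slow negative feedback [3]. Under repeated stimulation such feedback produces habituation, a decline of the response whose hallmarks were listed by Thompson and Spencer [4]. One of them is intensity sensitivity: weaker stimuli habituate faster or more deeply. Small circuits reproduce many of these hallmarks [5,6]. Nicoletti et al. [7] also identified a function for the decline. In their stochastic model of a receptor, a readout and a storage, intermediate habituation increases the mutual information between readout and signal.

The optimal parameters in Ref. [7] move with the stimulus strength, unless the inhibition is retuned in proportion to the mean signal. Such retuning needs a record of the mean signal, and the only memory available is the storage itself. How well can one fixed circuit with a finite storage do over a whole range of strengths?

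Noise in an adaptation variable is known to limit performance. Sartori and Tu [8] related this noise to dissipation. Celhan and Kuscu [9] studied the error floor it sets for a receptor held at half occupancy by integral feedback. Both works treat particular circuits. For arbitrary finite-state machines, Leighton and Rivest [10] proved that $N$ states can estimate the bias of a coin with error of order $N^{-1/2}$, and no better. Jain and Tyagi [11] traced this limit to the sharing of states among the possible values of the bias. Owen and Horowitz [12] bounded the Hill coefficient of any kinetic scheme by its size. These results suggest that the best storage tracks the stimulus as accurately as it can, and loses information of order $N^{-1/2}$.

Here we show that accurate tracking is the wrong goal. A reproducible error in the receptor threshold costs information at second order, whereas a fluctuating error costs at first order. In the stationary setting defined below, the best large birth–death storage accepts a threshold error of order $N^{-1/3}$ in exchange for holding the threshold still, and its average loss is of order $N^{-2/3}$. We find the exact constant and the shape of every asymptotically optimal storage. We then show that intensity sensitivity and mass-action kinetics each worsen the exponent.

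## Results

### Habituation to a stimulus of unknown strength

The signal $H$ is exponential with median $e^x$, so that

$$\mathbb P(H>e^t)=G(t-x),\qquad G(z)=2^{-e^z}. \tag{1}$$

We write $g=-dG/dz$ and $f=g(0)=(\ln 2)/2$. The strength $x$ lies in $J=[0,L]$ and has a continuous, strictly positive probability density $\rho$. It stays fixed while the system habituates. The circuit may depend on $\rho$, but not on $x$.

The storage $S$ has states $0,\dots,N$. Given $S=s$ and $H=h$, the receptor $R\in\{0,1\}$ is active with probability $q_s(h)$, which is nondecreasing in $h$. The readout $U$ depends only on $R$ and controls the transitions of $S$.

We take the timescale-separated dynamics of Ref. [7] as the definition of the model. The current signal is independent of $S$, and the storage moves with the averaged rates

$$\Gamma_{s\to j}(x)=A^1_{sj}\,p_s(x)+A^0_{sj}\,[1-p_s(x)],\qquad p_s(x)=\langle q_s(H)\rangle , \tag{2}$$

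where $A^1_{sj},A^0_{sj}\ge0$. We assume that this process is irreducible and call its stationary law $\pi_x$. We also assume bounded inhibition:

$$p_s(x)\ge p_{\min}\quad\text{for all } s \text{ and all } x\in J. \tag{3}$$

Here $p_{\min}$ is any number in $(0,G(L+1)]$ that does not depend on $N$. The receptor of Ref. [7] satisfies such a bound uniformly in temperature, because its feedback energy is bounded.

We compare four classes of designs.

- A **network** is any design of this form. It may contain arbitrarily driven cycles.
- A **chain** is a network with only the transitions $s\to s\pm1$ and with $q_s$ nonincreasing in $s$. Production has rate $\Gamma_s^+=A^1_sp_s+A^0_s(1-p_s)$ with $A^1_s\ge A^0_s$. Decay has a rate $\Gamma^-_s$ that does not depend on the readout.
- A **mass-action chain** has $A^1_s=A^1$, $A^0_s=A^0$ and $\Gamma_s^-=s$. These are the kinetics of Ref. [7], with the feedback law left free.
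- A **graded network** is one whose habituated activity $\bar p(x)=\sum_s\pi_x(s)p_s(x)$ is nondecreasing on $J$.

Our constructions use an **ideal sensor**, for which $U=R$ and $q_s(h)=\mathbf 1\{h>e^{t_s}\}$ with log-thresholds $t_s$. This corresponds to low temperature and a large readout population. Our lower bounds do not assume it.

### Two ways of losing information

Since the receptor is binary, the stationary mutual information $I_{U,H}(x)$ at strength $x$ is at most $\ln2$. We study the deficit and its average,

$$D(x)=\ln2-I_{U,H}(x),\qquad \bar D=\int_J\rho(x)D(x)\,dx. \tag{4}$$

Let $Q_x(t)=\sum_s\pi_x(s)q_s(e^t)$ be the habituated activation curve, and let $\mathcal H$ be the binary entropy. The data-processing inequality $I_{U,H}\le I_{R,H}$ gives

$$D\ge B+V,\qquad B(x)=\ln2-\mathcal H(\bar p(x)),\qquad V(x)=\int g(t-x)\,\mathcal H(Q_x(t))\,dt, \tag{5}$$

with equality when $U=R$.

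The imbalance $B$ vanishes when the receptor is active half of the time, so it favors intermediate habituation. It is quadratic in the distance between the threshold and the median signal. The blur $V$ vanishes when the threshold is sharp and does not fluctuate. It is linear in the spread of the threshold.

### Optimal storage is a staircase

Put $K=\int_J\rho^{3/5}dx$ and $L_\rho=K^{5/2}$, so that $L_\rho=L$ for uniform $\rho$. Define

$$d_N=\left(\frac{\pi^2\ln2}{8\sqrt2}\,\frac{L_\rho}{N}\right)^{2/3}\approx0.715\left(\frac{L_\rho}{N}\right)^{2/3},\qquad n(x)=\frac{\pi^2K\rho(x)^{2/5}}{4d_N}. \tag{6}$$

All three theorems concern the model (1)–(3) as $N\to\infty$, with $L$, $\rho$ and $p_{\min}$ fixed.

**Theorem 1.** *The infimum of $\bar D$ over chains is $(1+o(1))d_N$, and chains with an ideal sensor achieve this value asymptotically. Every network satisfies $\bar D\ge cN^{-2/3}$, where $c>0$ depends only on $L$, $\rho$ and $p_{\min}$.*

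The following heuristic explains the exponent for uniform $\rho$. Cut $J$ into cells of width $\delta$, and hold the threshold at the center of the cell containing $x$. The mean imbalance is then $f^2\delta^2/6$. Each passage between cells can use $n=N\delta/L$ storage units as an all-or-none switch. The threshold fluctuates only near the switching points, and the mean blur is $\pi^2/(6n)$. The sum is smallest for $\delta$ of order $N^{-1/3}$, where it equals $d_N$.

An asymptotically optimal chain has to fill its storage in this way. In any chain, the mean storage $m(x)=\langle S\rangle_x$ is nondecreasing.

**Theorem 2.** *Suppose that a sequence of chains has $\bar D=(1+o(1))d_N$. Then there are disjoint intervals $I_i\subset J$, with midpoints $x_i$ and total length $O(N^{-1/6})$, such that the increases $m_i$ of $m$ across them satisfy*

$$\sum_i m_i=(1-o(1))N,\qquad \sum_i|m_i-n(x_i)|=o(N).$$

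Almost the whole capacity is therefore filled on a vanishing fraction of the stimulus range. For uniform $\rho$, this happens in about $0.29\,L^{2/3}N^{1/3}$ steps of about $3.45\,(N/L)^{2/3}$ units each.

Our construction for the exact constant makes the states inside each switch short-lived. The exponent does not need this. A sawtooth modulation of the production rate constants, of relative size $O(N^{-1/3})$, together with a stepped feedback law already gives $\bar D=O(N^{-2/3})$ (Sec. S3).

### The price of intensity sensitivity

In the form tested in Ref. [7], intensity sensitivity says that the ratio of the habituated response to the initial response does not decrease with stimulus strength. The mean readout is an increasing affine function of receptor activity. The initial response, taken from a fixed storage distribution, is itself nondecreasing in $x$. Applied to the stationary response throughout $J$, the hallmark therefore implies that the network is graded.

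The staircase construction is not graded. Its activity rises across each cell and falls at each switch. The next result shows that this violation cannot be avoided.

**Theorem 3.** *The infimum of $\bar D$ over graded networks is of exact order $N^{-1/2}$. Every mass-action chain is graded, and the infimum over mass-action chains is of exact order $N^{-2/5}$. Both orders are attained by chains with an ideal sensor that obey intensity sensitivity in the form above.*

The three laws can be read as storage requirements.

| Class | Order of the least $\bar D$ | Order of the capacity needed for $\bar D\le\varepsilon$ |
|---|---|---|
| Networks, or chains | $N^{-2/3}$ | $\varepsilon^{-3/2}$ |
| Graded networks | $N^{-1/2}$ | $\varepsilon^{-2}$ |
| Mass-action chains | $N^{-2/5}$ | $\varepsilon^{-5/2}$ |

Mass action pays an extra price because it ties the mean storage to the mean activity. Keeping the activity near one half confines the storage to a small part of its range.

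## Discussion

In the model of Ref. [7], the hallmarks of habituation and a gain of information appear together. We have shown that they come apart near the one-bit limit. Any sequence of networks with an average deficit $o(N^{-1/2})$ must, somewhere in its range, give a smaller habituated response to a stronger stimulus. Driven cycles within the storage do not remove this conflict, and they do not improve the exponent $2/3$.

Discrete optima are familiar in information theory, from capacity-achieving inputs [13] to stepped neural tuning curves [14]. There, the discretized variable is the one being communicated. Here the steps occur in the record of the background strength, and they serve to keep the threshold from fluctuating. Our construction has two observable signatures: a sawtooth in the habituated dose–response curve, and a bimodal storage distribution at each drop.

The results have definite limits. They concern stationary states and assign no cost to the time needed to habituate. They optimize an average, and the staircase has a deficit of order $N^{-1/3}$ at its switching points. The upper bounds are not claimed at a fixed temperature. The number $N$ counts states, which is the molecule count only when the storage is described by its copy number. The statements are asymptotic and give no numerical guarantee at the value $N=30$ used in Ref. [7]. We have not determined the best constants for general networks or in Theorem 3.

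## Methods

**Conventions.** Logarithms are natural, and a prime denotes $\partial_x$. The positive constants $c,C$ depend only on $L,\rho,p_{\min}$ and may change between lines. Error terms in the lower bounds are uniform over designs. We use

$$\min(q,1-q)\le2q(1-q)\le\mathcal H(q)\le2\sqrt q,\qquad 2(q-\tfrac12)^2\le\ln2-\mathcal H(q)\le4(q-\tfrac12)^2 .$$

The function $\phi(y)=\mathcal H(1/(1+e^{-y}))=\ln(1+e^{-|y|})+|y|/(1+e^{|y|})$ decreases in $|y|$, and $\int_{\mathbb R}\phi=\pi^2/3$.

**Random thresholds.** Because $q_s$ is monotone, there is a random log-threshold $\Theta\in[-\infty,\infty]$ with $\mathbb P(\Theta<t\mid S=s)=q_s(e^t)$ for almost every $t$. Then $p_s(x)=\langle G(\Theta-x)\mid S=s\rangle$. For an independent copy $\tilde\Theta$ of $\Theta$,

$$\langle|G(\Theta-x)-G(\tilde\Theta-x)|\rangle_x=\int g(t-x)\,2Q_x(t)[1-Q_x(t)]\,dt\le V .$$

Also $|\bar p-\frac12|\le\sqrt B$. Jensen's inequality gives

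$$\langle|p_S(x)-\tfrac12|\rangle_x\le\langle|G(\Theta-x)-\tfrac12|\rangle_x\le D(x)+\sqrt{D(x)}. \tag{7}$$

Since $g=-G\ln G$, concavity gives

$$0\le p_s'\le p_s\ln(1/p_s)\le1. \tag{8}$$

With $y=e^{\Theta-x}\ln2$, the first two $x$-derivatives of $G(\Theta-x)=e^{-y}$ are $ye^{-y}$ and $(y^2-y)e^{-y}$. Both have modulus at most $2(1-e^{-y})$. By (3),

$$|p_s'|,\ |p_s''|\le2(1-p_s)\le C\min(p_s,1-p_s). \tag{9}$$

**Spanning trees and Fisher information.** The Markov chain tree theorem states that $\pi_x(s)$ is proportional to the sum of $w_T(x)$ over the spanning trees $T$ directed toward $s$, where $w_T$ is the product of the $N$ rates on $T$. Its use for memory bounds is due to Leighton and Rivest [10].

Each nonzero rate in (2) is at least $\max(A^1_{sj},A^0_{sj})\min(p_s,1-p_s)$. By (9), its logarithm has bounded first and second derivatives. Every tree of nonzero weight therefore has $|\ell_T'|,|\ell_T''|\le C_0N$, where $\ell_T=\ln w_T$ and $C_0$ depends only on $p_{\min}$.

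Draw $T$ with probability proportional to $w_T$. Let $F(x)=\operatorname{Var}(\ell_T')$ be its Fisher information, and put $\nu(I)=\int_IF\,dx$. The function $\psi=\ln\sum_Tw_T$ has $\psi'=\langle\ell_T'\rangle$ and $\psi''=F+\langle\ell_T''\rangle$. Moreover, $\partial_xQ_x(t)$ is the covariance of $\ell_T'$ with a variable taking values in $[0,1]$. Hence

$$\nu(J)\le(2+L)C_0N,\qquad|\partial_xQ_x(t)|\le\tfrac12\sqrt{F(x)}. \tag{10}$$

**A local bound on the Hill coefficient.** The bound of Ref. [12] permits a Hill coefficient of order $N$ at any one point. We need to charge each switch only for the Fisher information near it. Set

$$r=N^{-1/2},\qquad\Lambda(\xi)=\nu([\xi-r,\xi+r])+N^{3/5}.$$

**Lemma.** *Let $N$ be large, $[\xi-r,\xi+r]\subset J$ and $Q_\xi(t)=\frac12$. For $|x-\xi|\le r$,*

$$\left|\ln\frac{Q_x(t)}{1-Q_x(t)}\right|\le\Lambda(\xi)\,|x-\xi|.$$

*Proof.* Multiply every $w_T$ by $e^{C_0Nx^2/2}$. This leaves $Q$ and $F$ unchanged and makes the weights log-convex. The new $\psi$ satisfies $0\le\psi''\le F+2C_0N$.

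Write $q_T=q_s(e^t)$ when $T$ is directed toward $s$. The functions $\psi_1=\ln\sum_Tw_Tq_T$ and $\psi_0=\ln\sum_Tw_T(1-q_T)$ are convex and at most $\psi$. Both equal $\psi(\xi)-\ln2$ at $\xi$.

For each of them, the chord slope from $\xi$ to $x$ lies between its chord slopes to $\xi-r$ and to $\xi+r$. It therefore lies in

$$\left[\psi'(\xi-r)-\frac{\ln2}{r},\ \psi'(\xi+r)+\frac{\ln2}{r}\right].$$

This interval has length at most $\nu([\xi-r,\xi+r])+O(N^{1/2})\le\Lambda(\xi)$. The log-odds equal $\psi_1-\psi_0$, which is $x-\xi$ times the difference of the two chord slopes. ∎

**Birth–death identities.** A chain has one tree for each root, and $\pi_x(s+1)/\pi_x(s)=\Gamma_s^+/\Gamma^-_{s+1}$. Put $\gamma_j=(\ln\Gamma_j^+)'$ and $P_j(x)=\mathbb P_x(S>j)$ for $0\le j<N$. By (8),

$$0\le\gamma_j\le p_j'/p_j\le\ln(1/p_j). \tag{11}$$

The tree directed toward $S$ has $\ell_T'=\sum_j\gamma_j\mathbf 1\{S>j\}$. Consequently,

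$$P_j'=\operatorname{Cov}(\mathbf 1\{S>j\},\ell_T')\ge0,\qquad m'=\sum_jP_j',\qquad F=\sum_j\gamma_jP_j'. \tag{12}$$

For a chain with an ideal sensor, (5) becomes

$$D=B+V,\qquad V=\sum_{j<N}(p_j-p_{j+1})\,\mathcal H(P_j). \tag{13}$$

## References

[1] S. Laughlin, A simple coding procedure enhances a neuron's information capacity, Z. Naturforsch. C **36**, 910 (1981).

[2] I. Nemenman, Information theory and adaptation, arXiv:1011.5466.

[3] N. Barkai and S. Leibler, Robustness in simple biochemical networks, Nature **387**, 913 (1997).

[4] R. F. Thompson and W. A. Spencer, Habituation: a model phenomenon for the study of neuronal substrates of behavior, Psychol. Rev. **73**, 16 (1966).

[5] L. Eckert et al., Biochemically plausible models of habituation for single-cell learning, Curr. Biol. (2024).

[6] M. Smart, S. Y. Shvartsman, and M. Mönnigmann, Minimal motifs for habituating systems, PNAS **121**, e2409330121 (2024); Dynamical principles of habituation across substrates and scales, arXiv:2608.00249.

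[7] G. Nicoletti, M. Bruzzone, S. Suweis, M. Dal Maschio, and D. M. Busiello, Optimal information gain at the onset of habituation to repeated stimuli, arXiv:2301.12812.

[8] P. Sartori and Y. Tu, The free energy cost of reducing noise while maintaining a high sensitivity, arXiv:1505.07413.

[9] Y. Celhan and M. Kuscu, Autonomous receptor tuning via integral feedback for adaptive molecular communication receivers, arXiv:2610.05628.

[10] F. T. Leighton and R. L. Rivest, Estimating a probability using finite memory, IEEE Trans. Inf. Theory **32**, 733 (1986).

[11] A. Jain and H. Tyagi, Effective memory shrinkage in estimation, Proc. IEEE ISIT (2018).

[12] J. A. Owen and J. M. Horowitz, Size limits sensitivity in all kinetic schemes, arXiv:2112.07777.

[13] J. G. Smith, The information capacity of amplitude- and variance-constrained scalar Gaussian channels, Inf. Control **18**, 203 (1971).

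[14] A. P. Nikitin, N. G. Stocks, R. P. Morse, and M. D. McDonnell, Neural population coding is optimized by discrete tuning curves, Phys. Rev. Lett. **103**, 138101 (2009).

[15] M. E. Hellman and T. M. Cover, Learning with finite memory, Ann. Math. Stat. **41**, 765 (1970).

[16] R. M. Gray and D. L. Neuhoff, Quantization, IEEE Trans. Inf. Theory **44**, 2325 (1998).

[17] C. Derman, Non-parametric up-and-down experimentation, Ann. Math. Stat. **28**, 795 (1957).

## Supplementary Information

### S1. A lower bound for all networks

Set $\eta=1/\ln N$, $a=2f^2$ and $b=\pi^2f/3$. Fix a constant $\omega>0$, on which the other constants in this section may depend. Define

$$d=\left(\frac{3b\sqrt a\,L_\rho}{4\omega N}\right)^{2/3},\quad E^*(t)=\frac{5d}{3K\rho(t)^{2/5}},\quad\nu^*(t)=\frac{5b}{2E^*(t)},\quad\chi(v)=\frac1v\left(\frac{5-2/v}{3}\right)_+^{3/2}.$$

For $\omega=\ln2$ we have $d=d_N$ and $\nu^*=n\ln2$. The function $\chi$ has the unique maximum $\chi(1)=1$ and tends to zero at infinity.

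**Proposition.** *For every network there are disjoint intervals $I_i\subset[\eta,L-\eta]$, with midpoints $x_i$, total length $O(N^{-1/6})$ and masses $\nu_i=\nu(I_i)\ge cN^{2/3}$, such that*

$$\frac{\bar D}{d}\ge\frac53-\frac{2}{3\omega N}\sum_i\nu_i\,\chi\!\left(\frac{\nu_i}{\nu^*(x_i)}\right)-o(1). \tag{S1}$$

Taking $\omega=(2+L)C_0$ and using (10) gives $\bar D\ge(1-o(1))d$. This is the assertion of Theorem 1 about networks.

*Proof. Step 1: a cost for each signal level.* Let

$$W=\{(x,t):(t-x)(Q_x(t)-\tfrac12)<0\}.$$

Fix $x$, let $\tau\in[-\infty,\infty]$ be a median of $\Theta$, and put $y=\min(|\tau-x|,\eta)$. Then

$$|\bar p-G(\tau-x)|\le\int g(t-x)\min(Q_x,1-Q_x)\,dt\le V,$$

while $|G(\tau-x)-\frac12|\ge(1-C\eta)fy$. It follows that

$$B\ge2\big((1-C\eta)fy-V\big)_+^2\ge(1-C\eta)^2ay^2-4f\eta V .$$

Thus $D\ge(1-o(1))(ay^2+V)$.

Every $t$ with $(x,t)\in W$ lies between $x$ and $\tau$. Hence $y^2\ge\int_{|t-x|\le\eta}2|t-x|\mathbf 1_W\,dt$. For $|t-x|\le\eta$ we also have $g(t-x)=(1+o(1))f$, and $\rho(x)=(1+o(1))\rho(t)$ if $t\in J$. Exchanging the integrals gives

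$$\bar D\ge(1-o(1))\int_{2\eta}^{L-2\eta}\rho(t)E(t)\,dt, \tag{S2}$$

where

$$E(t)=\int_{t-\eta}^{t+\eta}\big[2a|t-x|\mathbf 1_W+f\,\mathcal H(Q_x(t))\big]dx .$$

*Step 2: a low cost requires a nearby sharp switch.* Let $t\in[2\eta,L-2\eta]$ satisfy $E(t)<E^*(t)$. Suppose that the continuous function $x\mapsto Q_x(t)-\frac12$ has no zero on $(t-y,t+y)$, where $y\le\eta$. One half of this interval then belongs to $W$, and it contributes $ay^2$ to the first term of $E(t)$.

Since $E^*=O(N^{-2/3})$, there is a nearest zero $\xi$, and $|\xi-t|=O(N^{-1/3})$. By the Lemma, the second term of $E(t)$ is at least $f\int_{-r}^r\phi(\Lambda(\xi)z)\,dz$. Because $\Lambda(\xi)r\ge N^{1/10}$, we obtain

$$E(t)\ge a(t-\xi)^2+(1-o(1))\frac{b}{\Lambda(\xi)}. \tag{S3}$$

In particular, for large $N$ the window $(\xi-r,\xi+r)$ has $\nu$-mass at least $b/(2\max E^*)$, which is of order $N^{2/3}$. Call any open interval of length $2r$ in $J$ with at least this mass *heavy*.

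*Step 3: there are few switches.* By (10), a maximal disjoint family of heavy windows has $O(N^{1/3})$ members. Every heavy window meets one of them. The union of all heavy windows therefore has length $O(N^{1/3}r)=O(N^{-1/6})$ and has $O(N^{1/3})$ components.

Let the $I_i$ be the components contained in $[\eta,L-\eta]$. Since $N^{-1/6}=o(\eta)$, each window found in Step 2 lies in some $I_i$. For that $i$, we have $\Lambda(\xi)\le(1+o(1))\nu_i$ and $|t-x_i|=o(1)$. Equation (S3) gives

$$E^*(t)-E(t)\le E^*(x_i)+o(d)-\frac b{\nu_i}-a\operatorname{dist}(t,I_i)^2 .$$

*Step 4: each switch saves a bounded amount.* The integral over $t$ of the positive part of the right side is at most

$$\frac4{3\sqrt a}\left(E^*(x_i)-\frac b{\nu_i}\right)_+^{3/2}+Cd\,|I_i|+o(d^{3/2}).$$

Summed over $i$, the last two terms are $o(d)$. Substituting the definitions shows that

$$\rho(x_i)\,\frac4{3\sqrt a}\left(E^*(x_i)-\frac b{\nu_i}\right)_+^{3/2}=\frac{2d}{3\omega N}\,\nu_i\,\chi\!\left(\frac{\nu_i}{\nu^*(x_i)}\right).$$

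Finally, $E\ge E^*-(E^*-E)_+$ and $\int_J\rho E^*=5d/3$. Inserting these into (S2), with $\rho(t)=(1+o(1))\rho(x_i)$ for the points $t$ assigned to $I_i$, proves (S1). ∎

### S2. The exact constant and the necessity of steps

Consider a chain with $\bar D\le2d_N$. For other chains the lower bound of Theorem 1 already holds. We first show that each storage unit supplies asymptotically at most $\ln2$ of integrated Fisher information:

$$\int_0^{L-\eta}(F-m'\ln2)_+\,dx=o(N). \tag{S4}$$

Suppose that $x\le L-\eta$ and $p_j(x)\le\frac12-\eta$. There is $z\in[x,x+\eta/2]$ with $D(z)\le C\bar D/\eta$. By (8) and monotonicity in $s$, we have $p_s(z)\le\frac12-\eta/2$ for all $s>j$. Equations (7) and (12) give

$$P_j(x)\le P_j(z)\le\frac2\eta\left(D(z)+\sqrt{D(z)}\right)=o(1).$$

For each $j$, such points $x$ form an initial interval of $[0,L-\eta]$, possibly empty. On it, $\int\gamma_jP_j'\,dx=o(1)$ by (3) and (11). On the rest of $[0,L-\eta]$, (11) gives $\gamma_j\le\ln2+O(\eta)$. Hence $\int_0^{L-\eta}(\gamma_j-\ln2)_+P_j'\,dx=o(1)$ uniformly in $j$. Summing over $j$ and using (12) proves (S4).

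Now apply the Proposition with $\omega=\ln2$, and let $m_i$ be the increase of $m$ across $I_i$. Then

$$\sum_i(\nu_i-m_i\ln2)_+=o(N),\qquad\sum_im_i\le N. \tag{S5}$$

Thus $\sum_i\nu_i\le(1+o(1))N\ln2$, and (S1) gives $\bar D\ge(1-o(1))d_N$. This is the lower bound for chains in Theorem 1.

To prove Theorem 2, suppose that $\bar D=(1+o(1))d_N$, and put $v_i=\nu_i/\nu^*(x_i)$. Equation (S1) forces $\sum_i\nu_i\chi(v_i)\ge(1-o(1))N\ln2$. Together with (S5), this yields

$$\sum_im_i=(1-o(1))N,\qquad\sum_i|\nu_i-m_i\ln2|=o(N),\qquad\sum_i\nu_i[1-\chi(v_i)]=o(N).$$

All $v_i$ exceed a positive constant. On that range, for every $\epsilon>0$ there is $C_\epsilon$ such that $|1-1/v|\le\epsilon+C_\epsilon[1-\chi(v)]$. Therefore

$$\sum_i|\nu_i-\nu^*(x_i)|=\sum_i\nu_i|1-1/v_i|=o(N).$$

Since $\nu^*=n\ln2$, we conclude that $\sum_i|m_i-n(x_i)|=o(N)$. ∎

### S3. Construction of the staircase

Each switch below is a counter that lingers at its ends, as in the finite-memory test of Hellman and Cover [15]. The nonuniform cells follow the companding method of quantization theory [16].

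Put $\delta(x)=Kn(x)/(N\rho(x)^{3/5})$, so that $\int_Jn/\delta\,dx=N$. Choose points $0=x_0<\dots<x_{k+1}=L$ with $x_{i+1}-x_i=(1+o(1))\delta(x_i)$. Then $\sum_{i=1}^kn(x_i)=(1+o(1))N$. We can therefore choose integers $n_i=(1+o(1))n(x_i)$, for $1\le i\le k$, with sum $N$.

Let $s_i=n_1+\dots+n_i$ with $s_0=0$, and let $z_i=(x_i+x_{i+1})/2$. Block $i$ consists of the states $s_{i-1}\le s<s_i$.

Use an ideal sensor with log-threshold $z_{i-1}$ in block $i$, and $z_k$ in state $N$. Set $\Gamma_s^+(x)=p_s(x)/p_s(x_i)$ in block $i$, and set all decay rates to $1$. Then multiply both rates out of every state other than the $s_i$ by $1/\epsilon$. This multiplies the unnormalized stationary weight of each such state by $\epsilon$.

At fixed $N$, the law $\pi_x$ and the deficit $\bar D$ converge as $\epsilon\to0$, so it suffices to evaluate the limit. The limiting law is supported on the $s_i$, with

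$$\lambda_i(x):=\ln\frac{\pi_x(s_i)}{\pi_x(s_{i-1})}=n_i(\ln2)\,e^{z_{i-1}}\left(e^{-x_i}-e^{-x}\right).$$

Here $\lambda_i(x_i)=0$ and $\lambda_i'\ge cN^{2/3}$ on $J$. On $[z_{i-1},z_i]$, we have $\lambda_i'=(1+o(1))n_i\ln2$.

*Blur.* For $x\in[z_{i-1},z_i]$, every switching point other than $x_i$ is at distance at least $cN^{-1/3}$. The mass outside $\{s_{i-1},s_i\}$ is thus at most $Ne^{-cN^{1/3}}$. Up to an error smaller than every power of $1/N$, (13) gives

$$V(x)=(1+o(1))f\,\delta(x_i)\,\phi(\lambda_i(x)).$$

Its integral over $[z_{i-1},z_i]$ is $(1+o(1))\pi^2\delta(x_i)/(6n_i)$. On $[0,z_0]$ and $[z_k,L]$, one state carries all but a negligible mass, so the blur is negligible.

*Imbalance.* Let $x\in[x_i,x_{i+1}]$ be at least $N^{-1/2}$ away from all switching points. The mass outside $s_i$ is at most $Ne^{-cN^{1/6}}$. Hence $B(x)=(1+o(1))2f^2(x-z_i)^2$, up to a negligible error. The remaining values of $x$ have measure $O(N^{-1/6})$, and $B=O(N^{-2/3})$ there.

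Adding the two contributions gives

$$\bar D=(1+o(1))\int_J\rho\left[\frac{f^2\delta^2}6+\frac{\pi^2}{6n}\right]dx=(1+o(1))\left(\frac{d_N}3+\frac{2d_N}3\right).$$

This completes the proof of Theorem 1. ∎

*A version without fast rates.* Take $\epsilon=1$. Give the first half of block $i$ the log-threshold $z_{i-1}$ and the second half $z_i$, keeping $\Gamma_s^+=p_s(x)/p_s(x_i)$. All production constants are now $2+O(N^{-1/3})$.

In block $j$, the quantity $\ln[\pi_x(s+1)/\pi_x(s)]$ has the sign of $x-x_j$ and modulus at least $c|x-x_j|$. Let $x\in[x_i,x_{i+1}]$ be at distance $y$ from the nearest switching point. Compare each state with the state half a block closer to $s_i$, using the same shift throughout each tail. This shows that log-thresholds other than $z_i$ have mass at most $2e^{-cN^{2/3}y}$. Likewise, those outside $\{z_{i-1},z_i,z_{i+1}\}$ have mass at most $2e^{-cN^{1/3}}$.

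Therefore $B=O(N^{-2/3})$, and $V\le CN^{-1/3}e^{-cN^{2/3}y}$ up to a negligible error. Integrating over the $O(N^{1/3})$ cells gives $\bar D=O(N^{-2/3})$.

### S4. Lower bounds for graded and mass-action storage

Let $J_0=[L/4,3L/4]$, and let $\Delta$ denote the increase of a function across $J_0$. Consider a graded network. Each outer quarter of $J$ contains a point where $D\le C\bar D$. Since $|\bar p-\frac12|\le\sqrt D$, monotonicity gives

$$0\le\Delta\bar p\le C\sqrt{\bar D}. \tag{S6}$$

We claim that

$$\bar D\ge c\,[1+\nu(J_0)]^{-1/2}. \tag{S7}$$

By (10), this proves the lower bound $cN^{-1/2}$ in Theorem 3. To prove the claim, we may assume that $\bar D$ is below a small constant.

Put $y=c_0[1+\nu(J_0)]^{-1/2}$, with a small constant $c_0\le\min(1,L/4)$. Call $x\in[L/4,L/2]$ *good* if $\int_x^{x+y}\sqrt F\le1$ and $D(x+y)\le\epsilon_0$, where $\epsilon_0$ is a small absolute constant. By the Cauchy–Schwarz inequality,

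$$\int_{L/4}^{L/2}\left(\int_x^{x+y}\sqrt F\right)dx\le y\sqrt{L\,\nu(J_0)}\le c_0\sqrt L .$$

Markov's inequality shows that the good set has measure at least $L/8$ when $c_0$ and $\bar D$ are small enough.

For a good $x$, use the identity

$$\bar p(x+y)-\bar p(x)=\big\langle G(\Theta-x-y)-G(\Theta-x)\big\rangle_{x+y}+\int g(t-x)\,[Q_{x+y}(t)-Q_x(t)]\,dt .$$

If $\epsilon_0$ is small enough, (7) gives $\mathbb P_{x+y}(|\Theta-x-y|\le1)\ge\frac12$. The first term on the right is then at least $cy$.

By (10), $|Q_{x+y}(t)-Q_x(t)|\le\frac12$. Any $q_1\le q_2$ in $[0,1]$ with $q_2-q_1\le\frac12$ satisfy

$$q_2-q_1\le3\mathcal H(q_1)+3\mathcal H(q_2).$$

Indeed, if $q_2\le\frac34$, then $q_2\le3\mathcal H(q_2)$. Otherwise $q_1>\frac14$, and $1-q_1\le3\mathcal H(q_1)$. Since also $g(t-x)\le e^yg(t-x-y)$, we obtain

$$cy\le\bar p(x+y)-\bar p(x)+3V(x)+9V(x+y).$$

Integrate over the good set. The increments of $\bar p$ are nonnegative, so their integral may be extended to all of $[L/4,L/2]$, where it is at most $y\Delta\bar p$. This is the step that fails for a sawtooth. We get $cy\le y\Delta\bar p+C\bar D$. By (S6), the first term on the right can be absorbed into the left, which proves (S7).

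Now consider a mass-action chain. Equating total production and total decay gives

$$A^0+(A^1-A^0)\,\bar p=m+\big[A^0+(A^1-A^0)p_N\big]\pi_x(N). \tag{S8}$$

Both terms on the right are nondecreasing in $x$, by (8) and (12). If $A^1>A^0$, the chain is therefore graded, and $\Delta m\le A^1\Delta\bar p$. If $A^1=A^0$, then $\pi_x$ does not depend on $x$, and both conclusions still hold.

If $A^1\le2N/p_{\min}$, then (S6) gives $\Delta m\le CN\sqrt{\bar D}$. Otherwise $\pi_x(s+1)\ge2\pi_x(s)$ for all $s<N$, so $m\ge N-1$ and $\Delta m\le1$. In either case, (11) and (12) give

$$\nu(J_0)\le\ln(1/p_{\min})\,\Delta m\le C\big(1+N\sqrt{\bar D}\big).$$

With (S7), this yields $\bar D^2(1+N\sqrt{\bar D})\ge c$, and hence $\bar D\ge cN^{-2/5}$. ∎

### S5. Attaining the graded and mass-action bounds

Take an ideal sensor with

$$t_0=-\infty,\qquad t_s=-1+(L+2)\frac{(s-N+M)_+}{M}\quad(1\le s\le N),$$

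and set $\Gamma_s^+=2Np_s$. Condition (3) holds because $t_s\le L+1$. We use two choices.

- **Mass action:** $\Gamma_s^-=s$ and $M=\lceil N^{4/5}\rceil$. Put $\epsilon=M/N$.
- **Saturated decay:** $\Gamma_s^-=N$ for $s\ge1$, and $M=N-1$. Put $\epsilon=0$. This is a version of integral feedback [3] and of the up-and-down rule for quantiles [17].

The first chain is graded by Sec. S4. For the second, flux balance gives $\bar p=\frac12[1-\pi_x(0)]+p_N\pi_x(N)$, which is nondecreasing by (8) and (12). Starting from empty storage, both have initial activity $p_0=1$ at every strength. Both therefore obey intensity sensitivity.

The logarithmic ratio of successive probabilities is

$$\ln\frac{\pi_x(s+1)}{\pi_x(s)}=(1-e^{t_s-x})\ln2+\ln\frac N{\Gamma^-_{s+1}} .$$

It is nonincreasing in $s$. On the window $N-M\le s<N$, it falls by at least $c/M$ per step, and its last term is $O(\epsilon)$. It therefore changes sign at a state $s^*$ with $|t_{s^*}-x|=O(\epsilon+1/M)$. This state is at least $cM$ away from both ends of the window.

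Compare each state in a tail with the state $j$ steps closer to $s^*$. As long as $s^*\pm j$ lies in $[N-M,N]$, this gives

$$\mathbb P_x(S\ge s^*+j)\le e^{-cj(j-1)/M},\qquad \mathbb P_x(S\le s^*-j)\le e^{-cj(j-1)/M},$$

respectively. In particular, $\pi_x(0)\le e^{-cM}$.

The differences $p_s-p_{s+1}$ are $O(1/M)$ in the window, and they vanish for $1\le s<N-M$. Equation (13) and the bound $\mathcal H(q)\le2\sqrt q$ now give $V=O(M^{-1/2})$. The same tail bounds give $|\bar p-p_{s^*}|=O(M^{-1/2})$, so $B=O(\epsilon^2+1/M)$. Uniformly on $J$,

$$D(x)=O\big(M^{-1/2}+\epsilon^2\big).$$

This is $O(N^{-2/5})$ for mass action and $O(N^{-1/2})$ for saturated decay, which completes the proof of Theorem 3. ∎
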